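# Smoothed error bounds for incremental truncated higher-order singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithms iT-HOSVD and iST-HOSVD of Zeng, Ng and Jiang, like the incremental SVD on which they rest, truncate to a fixed rank after every slice. Their squared error can exceed the optimum by a factor proportional to the number of slices. We analyze the unmodified algorithms, in exact arithmetic, on an arbitrary fixed stream plus Gaussian noise of any positive size. If every truncation is small compared with the retained singular values, then with high probability the squared error is within a factor $O(N\log\kappa)$ of the optimum at half the multilinear rank. Here $N$ is the order, and $\kappa$ is polynomial in the data size, the inverse relative noise level and the inverse failure probability. With further factors polynomial in the rank, the bound holds against the optimum at the same rank, and under any fixed relative gap at the truncation. With such factors and a term in the differences of consecutive slices, it holds without any condition on the truncations. The logarithm is necessary for every amount of oversampling. For ranks at least three, near ties can produce the worst-case error in a way that survives inverse polynomial perturbations.

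**Keywords** Incremental SVD · Truncated higher-order singular value decomposition · Smoothed analysis · Quasi-optimality

**Mathematics Subject Classification** 15A69 · 65F55 · 68W27 · 68W40

## 1 Introduction

Videos, spectral images and simulation outputs are naturally stored as tensors, and the truncated higher-order singular value decomposition (HOSVD) is a standard way to compress them. Its two common forms, T-HOSVD [7] and ST-HOSVD [17], are quasi-optimal: for a tensor of order $N$, the squared error is at most $N$ times the smallest possible one.

When a tensor arrives slice by slice, recomputing the decomposition at every step is too expensive. For matrices, the usual remedy is to update the SVD [3, 4] and truncate it back to rank $R$. This incremental SVD is often the most accurate streaming method in experiments, but it can fail badly [8]. For example, take $R$ orthonormal columns followed by $T$ copies of a shorter vector orthogonal to them. Every copy is discarded, so the squared error grows like $T$ while the optimum stays bounded.

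Existing analyses mostly bound the error by discarded quantities or prescribed tolerances [1, 5, 6, 9, 15, 19]. Frequent Directions [11] and randomized sketching [16] admit comparisons with the optimum, but they are different algorithms. The work closest in spirit to ours is that of Price and Xun [13]. They show that Oja's method with a random start finds the leading eigenvector of an arbitrarily ordered stream, given a polylogarithmic eigenvalue ratio. Their proof uses the linearity of Oja's recursion, which the incremental SVD lacks.

For tensors, Zeng, Ng and Jiang [18] proposed iT-HOSVD and iST-HOSVD, which update both the factors and the core. Their measured errors are within a few percent of the batch errors, and they relate the accuracy to the variation of the data. Their bounds add up the residuals of all slices with respect to the previously computed bases, so they do not say when the result is close to optimal.

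We study this question by smoothed analysis [14]: the stream and its order are arbitrary but fixed, and the entries carry a little Gaussian noise. The contributions are as follows.

1. For every such stream, we bound the error by the optimal error and the *turnover*, which measures how much stored information is later evicted. The size of the data and the noise level enter only through one logarithm.
2. We deduce quasi-optimality, up to this logarithm and powers of the rank, when the truncations have a fixed relative gap or consecutive slices differ little. For small truncations and comparison at half the rank, no power of the rank is needed.
3. We show that the logarithm is necessary. We also show that, for $R\ge3$, noise alone does not suffice without some such condition.

Section 2 gives the preliminaries, and Sect. 3 reduces the tensor algorithms to a matrix recurrence. Upper bounds are proved in Sect. 4 and lower bounds in Sect. 5. Section 6 concludes.

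## 2 Preliminaries

### 2.1 Notation and definitions

Calligraphic letters denote tensors, $A_{(n)}$ is the mode-$n$ unfolding of $\mathcal A$, and $\cdot_n$ is the $n$-mode product. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The best squared error at rank $k$ is
$$\tau_k(A)=\sum_{i>k}\sigma_i(A)^2 .$$
For $S\succeq0$, $S^\dagger$ is the pseudoinverse and $S^{\dagger/2}$ its square root. For an orthogonal projector $P$, put $P^\perp=I-P$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise and may change between occurrences.

For $v$ in the range of $S$, we have $v^\top S^\dagger v=\max_w(2v^\top w-w^\top Sw)$. Consequently,
$$0\preceq S\preceq X,\quad \operatorname{range}J\subseteq\operatorname{range}S\quad\Longrightarrow\quad J^\top X^\dagger J\preceq J^\top S^\dagger J.\tag{1}$$

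### 2.2 Incremental SVD

Let $B_0,\dots,B_T$ be blocks with $m$ rows, let $A_t=[B_0\ \cdots\ B_t]$, and suppose that $1\le R<m$ and $\operatorname{rank}B_0\ge R$. The incremental SVD starts from a rank-$R$ truncated SVD $\bar A_0$ of $B_0$. It takes $\bar A_t=U_t\Sigma_tV_t^\top$ to be a rank-$R$ truncated SVD of $[\bar A_{t-1}\ B_t]$. Arithmetic is exact, and ties are broken by any measurable rule.

Put $S_t=U_t\Sigma_t^2U_t^\top$, $S_{-1}=0$ and $P_t=U_tU_t^\top$. Then
$$X_t:=S_{t-1}+B_tB_t^\top=S_t+D_t,\tag{2}$$
where $S_t$ carries the $R$ largest eigenvalues of $X_t$ and $D_t$ carries the rest. By induction $A_tV_t=U_t\Sigma_t$, so $\bar A_t=A_tV_tV_t^\top$. This gives the familiar relations
$$\|A_t-\bar A_t\|^2=\sum_{r=0}^t\operatorname{tr}D_r=:L_t,\qquad \|P_t^\perp A_t\|^2\le L_t.\tag{3}$$

Let $\lambda_t$ and $\delta_t$ be the $R$th and $(R+1)$st eigenvalues of $X_t$, and define
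$$h_t=\frac1{\operatorname{tr}S_t^\dagger},\qquad s_t=\|P_t^\perp P_{t-1}\|_2,\qquad Q_t=\sum_{r=1}^t h_{r-1}s_r^2.$$
The eigenvalues of $S_t$, and hence $h_t$, are nondecreasing in $t$. Also $h_t\le\lambda_t\le Rh_t$.

We call $Q_t$ the *turnover*. The loss at step $r$ splits as $\operatorname{tr}D_r=\operatorname{tr}(P_r^\perp S_{r-1})+\|P_r^\perp B_r\|^2$, that is, into evicted old data and rejected new data. The turnover is at most the sum of the evicted parts.

We need two further facts. First, $X_t^\dagger=S_t^\dagger+D_t^\dagger$, and the columns of $P_t^\perp P_{t-1}$ lie in the range of $D_t$. Second, the eigenvalues of $X_t$ after the $2R$th sum to at most $\tau_R(B_t)$, so
$$\operatorname{tr}D_t\le R^2h_t+\tau_R(B_t).\tag{4}$$

### 2.3 The perturbation model

We assume that
$$A_T=A^\circ+\eta G,\tag{5}$$
where $A^\circ$ is a fixed matrix, $\eta>0$, and $G$ has independent standard Gaussian entries. We also assume that $B_0$ has at least $R$ columns. If $A_T$ has $M$ entries and $p\in(0,1)$ is the failure probability, we set
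$$\kappa=\frac Mp\Big(2+\frac{\|A^\circ\|}{\eta}\Big).$$
All errors refer to the data $A_t$ that the algorithm receives.

## 3 Incremental algorithms

Let $\mathcal A^t=[\mathcal A^{t-1}\ \mathcal B^t]$ grow along mode $N$. The truncation rank is $(R_1,\dots,R_N)$, where $R_n$ exceeds neither dimension of $A^0_{(n)}$.

Each mode gives an instance of (2) with $R=R_n$. For $n<N$ its blocks are $A^0_{(n)},B^1_{(n)},B^2_{(n)},\dots$. For $n=N$ they are $(A^0_{(N)})^\top,\operatorname{vec}\mathcal B^1,\operatorname{vec}\mathcal B^2,\dots$. Denote its loss by $L_t^{(n)}$. An instance with $R_n=m$ has zero loss and needs no analysis.

### 3.1 iT-HOSVD

In [18, Algorithm 2], the factor of mode $n<N$ is the matrix $U_t$ of the $n$th instance. The factor of mode $N$ is the matrix $V_t$ of the last instance. The tensor $V_t^\top\cdot_N\mathcal A^t$ is maintained exactly, and the output $\mathcal A^t_{\rm T}$ is the multilinear orthogonal projection of $\mathcal A^t$ onto these factors. Its squared error is at most the sum of the squared errors of the $N$ single-mode projections. By (3),
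$$L_t^{(N)}\le\|\mathcal A^t-\mathcal A^t_{\rm T}\|^2\le\sum_{n=1}^NL_t^{(n)}.\tag{6}$$

### 3.2 iST-HOSVD

In [18, Algorithm 3], only the last instance is run, and ST-HOSVD is applied to $V_t^\top\cdot_N\mathcal A^t$. The squared error of ST-HOSVD is at most the sum of the quantities $\tau_{R_n}$ of the unfoldings of its input [17, Theorem 6.5]. Projection in mode $N$ does not increase these quantities. By Pythagoras' theorem, the output satisfies
$$L_t^{(N)}\le\|\mathcal A^t-\mathcal A^t_{\rm ST}\|^2\le L_t^{(N)}+\sum_{n<N}\tau_{R_n}(A^t_{(n)}).\tag{7}$$

## 4 Approximation error analysis

The bounds of [18, Theorems 2 and 3] contain the sum of the norms of the residuals $P_{t-1}^\perp B_t$. The following theorems compare the error with the optimum.

**Theorem 1** *In the model (5), with probability at least $1-p$,*
$$L_t\le C\log\kappa\,\big(\tau_R(A_t)+R^2h_t+R^2Q_t\big)\qquad\text{for all }t\le T.$$

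**Theorem 2** *On the event of Theorem 1, the following hold for all $t\le T$ and $1\le k\le R$. Put $\phi=R^2/(R-k+1)^2$.*

*(a) If $\delta_r\le h_r/2$ for $1\le r\le t$, then*
$$L_t\le C\phi\log\kappa\;\tau_k(A_t).$$

*(b) If $\delta_r\le(1-\gamma)\lambda_r$ for $1\le r\le t$ and some $\gamma\in(0,1]$, then*
$$L_t\le CR\gamma^{-1}\phi\log\kappa\;\tau_k(A_t).$$

*(c) Suppose only that $B_1,\dots,B_t$ have equal size, and put $\mathrm{Var}_t=\sum_{r=1}^{t-1}\|B_{r+1}-B_r\|_2^2$. Then*
$$L_t\le C\log\kappa\,\big(R\phi\,\tau_k(A_t)+R^2\,\mathrm{Var}_t\big)$$
*and*
$$L_t\le C\log\kappa\,\Big(\phi\,\tau_k(A_t)+R^2\,\mathrm{Var}_t+R^3\max_{1\le r\le t}\|B_r\|_2^2\Big).$$

**Theorem 3** *In the setting of Sect. 3, let $\mathcal A^T$ be a fixed tensor plus independent $N(0,\eta^2)$ entries, and define $\kappa$ as in Sect. 2.3. Let $\mathrm{OPT}_t$ be the distance from $\mathcal A^t$ to the tensors of multilinear rank at most $(\lceil R_1/2\rceil,\dots,\lceil R_N/2\rceil)$. With probability at least $1-Np$, the following hold for all $t\le T$.*

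*If condition (a) holds in every mode, then*
$$\|\mathcal A^t-\mathcal A^t_{\rm T}\|^2\le CN\log\kappa\;\mathrm{OPT}_t^2.$$
*If it holds in mode $N$, then*
$$\|\mathcal A^t-\mathcal A^t_{\rm ST}\|^2\le(N-1+C\log\kappa)\,\mathrm{OPT}_t^2.$$
*Without any condition, and with $R=\max_nR_n$, both squared errors are at most*
$$CN\log\kappa\,\Big(R\,\mathrm{OPT}_t^2+R^2\sum_{r=1}^{t-1}\|\mathcal B^{r+1}-\mathcal B^r\|^2\Big).$$

We have $\phi\le4$ for $k=\lceil R/2\rceil$ and $\phi=R^2$ for $k=R$. The remaining cases of Theorem 2 pass to tensors in the same way, through (6) and (7).

Conditions (a) and (b) can be checked from the singular values that the algorithm computes. Put $\rho_r=\|P_{r-1}^\perp B_r\|_2$. The minimax principle gives $\delta_r\le\rho_r^2$, so (a) holds if each residual separately satisfies $\rho_r^2\le h_{r-1}/2$. In particular, it holds if $\|B_r\|_2^2\le h_0/2$ for all $r\ge1$, which is a condition on the data alone. Neither (a) nor (b) requires stationarity, smoothness in time, or a gap in the spectrum of $A_t$.

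The proof compares two runs. Discarding data pushes nearby runs apart, unless stored directions are evicted. On the other hand, a run is nearly determined by a few coordinates of its final state. A large loss therefore cannot have substantial probability. The first idea is related to coupling arguments for escape from saddle points [12], and the second to the squeezing property of dissipative systems [10].

We begin with one step. Primes mark the second run.

**Lemma 1** *Let $S_-$ and $S_-'$ be positive semidefinite of rank $R$, and update both by (2) with the same block:*
$$S_-+BB^\top=S+D,\qquad S_-'+BB^\top=S'+D'.$$
*Let $P,\lambda,s$ and $P',\lambda',s'$ be the quantities of Sect. 2.2 for these steps, and suppose that $2/3\le\lambda/\lambda'\le3/2$. Put $\Delta_-=S_--S_-'$, $\Delta=S-S'$ and*
$$y^2=\langle D,S'\rangle+\langle D',S\rangle,\qquad z^2=(s^2+s'^2)\|\Delta_-\|^2.$$
*Then*
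$$\|P^\perp\Delta_-P'^\perp\|\le z,\qquad\|S^{\dagger/2}\Delta_-D'^{1/2}\|\le y,\qquad\|\Delta\|^2\ge\|\Delta_-\|^2+\tfrac12y^2-z^2.$$

*Proof* Let $P_-,P_-'$ be the old projectors. Since $\Delta_-=P_-\Delta_-+P_-^\perp\Delta_-P_-'$, we have
$$\|P^\perp\Delta_-P'^\perp\|\le s\|P_-\Delta_-\|+s'\|P_-^\perp\Delta_-\|\le z.$$

Let $(x_i,v_i)$ and $(x_j',v_j')$ be the ordered eigenpairs of $S+D$ and $S'+D'$, and put $o_{ij}=v_i^\top v_j'$. Then
$$v_i^\top\Delta_-v_j'=(x_i-x_j')o_{ij},\qquad v_i^\top\Delta v_j'=(x_i1_{i\le R}-x_j'1_{j\le R})o_{ij}.$$
For $i\le R<j$ we have $x_j'\le\frac32x_i$. Therefore
$$(x_i-x_j')^2x_j'/x_i\le x_ix_j',\qquad x_i^2-(x_i-x_j')^2\ge\tfrac12x_ix_j'.$$
Moreover, $\sum_{i\le R<j}x_ix_j'o_{ij}^2=\langle S,D'\rangle$. This gives the second assertion.

For the third, use the same estimate when $j\le R<i$. The entries with $i,j\le R$ do not change. Those with $i,j>R$ are deleted, and their squares sum to at most $z^2$. □

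Fix $\varepsilon=2^{-7}$. Call a window $(a,b]$, with $0\le a<b\le T$, *calm* if
$$h_b\le2h_a\qquad\text{and}\qquad\sum_{a<t\le b}s_t^2\le\varepsilon^2.$$

**Lemma 2** *With probability at least $1-p$, every calm window satisfies*
$$L_b-L_a\le C\log\kappa\,\big(R^2h_a+\tau_R([B_{a+1}\ \cdots\ B_b])\big).\tag{8}$$

*Proof* Scale so that $\eta=1$. Note that $m,R,T\le\kappa$ and $\kappa^{-2}\le p/16$. With probability at least $1-2\kappa^{-2}$,
$$\|A_T\|^2\le\kappa^4,\qquad h_0\ge\kappa^{-7}.\tag{9}$$
The first bound follows from Markov's inequality. For the second, fix an $R\times R$ submatrix of $B_0$. Then $1/h_0\le\sum_j\operatorname{dist}_j^{-2}$, where $\operatorname{dist}_j$ is the distance from its $j$th column to the span of the others, and $\Pr(\operatorname{dist}_j\le\kappa^{-3})\le\kappa^{-3}$.

Let $\xi=\kappa^{-C_1}$, with $C_1$ a sufficiently large absolute constant. We write $O^*(\xi^j)$ for a quantity of norm at most $\kappa^C\xi^j$, where $C$ does not depend on $C_1$.

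*Step 1: auxiliary rotations.* For the analysis only, rotate the state after each step $t\ge1$. Let $\nu_t$ be independent $m\times m$ standard Gaussian matrices, independent of the data, and put
$$\Omega_t=\xi\big(D_t^{1/2}\nu_t(S_t^\dagger)^{3/2}-(S_t^\dagger)^{3/2}\nu_t^\top D_t^{1/2}\big).$$
Let $W_t=e^{\Omega_t}$ if $\|\Omega_t\|_2\le\sqrt\xi$, and $W_t=I$ otherwise. Put $W_0=I$. The next step starts from $\hat S_t=W_tS_tW_t^\top$, and $s_{t+1}$ is measured from the range of $\hat S_t$. If (9) holds and $\|\nu_t\|\le\kappa^5$, then $W_t=I+O^*(\xi)$ and
$$\hat S_t=S_t+K_t+O^*(\xi^2),\qquad K_t:=\xi\big(D_t^{1/2}\nu_tS_t^{\dagger/2}+S_t^{\dagger/2}\nu_t^\top D_t^{1/2}\big).\tag{10}$$

Put $Z_t=W_t\cdots W_0$ and $Z_{-1}=I$. With ties broken accordingly, $Z_{t-1}^\top S_tZ_{t-1}$ is the ordinary run on the blocks $\tilde B_t=Z_{t-1}^\top B_t$. The two runs have the same $h_t$, $s_t$ and $L_t$.

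Given the past, $\tilde B_t$ is Gaussian with identity covariance and mean $Z_{t-1}^\top B_t^\circ$. Also $\|Z_t-I\|_2\le T\sqrt\xi$. By the chain rule, the relative entropy of $(\tilde B,\nu)$ with respect to $(B,\nu)$ is at most $T^2\xi\|A^\circ\|^2/2$. By Pinsker's inequality, their total variation distance is at most $\kappa^{-2}$. Under (9), on every window,
$$\tau_R([B_{a+1}\cdots B_b])\le2\tau_R([\tilde B_{a+1}\cdots\tilde B_b])+h_0.$$

It therefore suffices to show the following for the rotated run. For fixed data satisfying (9) and fixed $a<b$, the probability that $(a,b]$ is calm and violates (8) is at most $2\kappa^{-4}$. A union bound then gives a total failure probability of at most $5\kappa^{-2}\le p$. From now on we also condition on $\nu_1,\dots,\nu_a$.

*Step 2: coordinates.* Write $\hat S_a=\hat J_a\Lambda\hat J_a^\top$, where $\hat J_a$ has orthonormal columns and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_R)$. Put
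$$H=\hat S_a+\sum_{a<t\le b}B_tB_t^\top+\frac{h_a}mI,$$
and choose coordinates in which $H=\operatorname{diag}(\omega_1,\dots,\omega_m)$. These objects are not random. The rotations change the state by at most $2T\sqrt\xi\,\kappa^4\le h_a/m$ in total, in the spectral norm. Hence
$$S_t+\sum_{a<r\le t}D_r\preceq H\qquad(a<t\le b).\tag{11}$$

Let $\tau=\tau_R([B_{a+1}\cdots B_b])$ and $d=\sum_{j,i}\min(1,\omega_j/\mu_i)$. We have $H\succeq\hat S_a$, and the eigenvalues of $H$ after the $2R$th sum to at most $\tau+h_a$. Thus
$$R\le d\le3R^2+\tau/h_a.\tag{12}$$

Define frames by $J_t=P_t\hat J_{t-1}$ and $\hat J_t=W_tJ_t$. They have spectral norm at most one. On a calm window, $J_b^\top J_b\succeq(1-\varepsilon^2)I$. Applying (1) at each step gives
$$J_t^\top S_t^\dagger J_t+\sum_{a<r\le t}\hat J_{r-1}^\top D_r^\dagger\hat J_{r-1}\preceq\Lambda^{-1}.\tag{13}$$

Give position $(j,i)$ of an $m\times R$ matrix the level $\lfloor\log_4\mu_i\rfloor-\lfloor\log_4\omega_j\rfloor$. Call it *far* if its level is at least 8, and *near* otherwise. This splits every such matrix as $F=F^{\rm near}+F^{\rm far}$. There are at most $4^8d$ near positions, and $\omega_j/\mu_i\le\varepsilon^2$ at far positions.

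By (1), (11) and (13), $\|H^{-1/2}J_b\Lambda^{1/2}\|_2\le1$. The entries of $J_b$ of level $l$ form, after permutation, a block diagonal matrix whose blocks have spectral norm at most $2^{1-l}$. Summing over $l\ge8$ gives
$$\|J_b^{\rm far}\|_2\le2\varepsilon.\tag{14}$$

*Step 3: bad runs and their labels.* We have $K_tJ_t=\xi D_t^{1/2}\nu_tS_t^{\dagger/2}J_t$. So entry $(j,i)$ of $\sum_{a<t<b}K_tJ_t$ is a sum of conditionally centered Gaussian increments. By (11) and (13), its total conditional variance is at most $\xi^2\omega_j/\mu_i$. Its square therefore exceeds $20\xi^2(\omega_j/\mu_i)\log\kappa$ with probability at most $2\kappa^{-10}$. Using also Markov's inequality for $\|\nu_t\|^2$, we obtain, with probability at least $1-\kappa^{-4}$,
$$\max_{a<t<b}\|\nu_t\|\le\kappa^5,\qquad\Big\|\sum_{a<t<b}(K_tJ_t)^{\rm far}\Big\|^2\le20\xi^2d\log\kappa.\tag{15}$$

Put $g_t=\operatorname{tr}D_t/h_t$. Call a run *bad* if the window is calm, (15) holds, and
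$$\sum_{a<t<b}g_t>\Theta d\log\kappa.$$
The absolute constant $\Theta$ is chosen last. A calm run that satisfies (15) and is not bad satisfies (8), by (12) and by (4) for step $b$. It remains to prove $\Pr(\text{bad})\le\kappa^{-4}$.

Give each bad run a label consisting of:

- the sequence $\lfloor\log_{3/2}\lambda_t\rfloor$, $a<t\le b$;
- the matrix $Y$ obtained by rounding the entries of $J_b^{\rm near}$ to the nearest multiples of $\xi^2$;
- the matrix $(S_bY)^{\rm near}$, rounded in the same way.

The sequence is nondecreasing, and $h_a\le\lambda_t\le2Rh_a$, so it has at most $(T+1)^{CR}$ possible values. Hence there are at most $\kappa^{C_2d}$ labels, with $C_2$ depending only on $C_1$.

Take a second run with the same data and the same $\hat S_a$, but with independent matrices $\nu_t'$. Let $\mathsf E$ be the event that both runs are bad and have the same label. By the Cauchy–Schwarz inequality,
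$$\Pr(\text{bad})^2\le\kappa^{C_2d}\Pr(\mathsf E).\tag{16}$$

*Step 4: on $\mathsf E$ the runs stay close.* Put $\Delta_t=S_t-S_t'$ and $\hat\Delta_t=\hat S_t-\hat S_t'$, so that $\hat\Delta_a=0$. By the first part of the label, Lemma 1 applies at every step, with $\Delta_-=\hat\Delta_{t-1}$. Denote its quantities by $y_t,z_t$, and put
$$e_t=y_t^2+z_t^2,\qquad e=\sum_{a<t\le b}e_t,\qquad w_t=\prod_{a<r\le t}(1-2s_r^2-2s_r'^2)^{-1}\in[1,2].$$
The last inequality of Lemma 1 gives
$$w_t\|\Delta_t\|^2\ge w_{t-1}\|\hat\Delta_{t-1}\|^2+\tfrac12w_te_t.\tag{17}$$

We next bound $\Delta_b$ from above. Since $\Delta_t=\hat\Delta_{t-1}-D_t+D_t'$ and $D_t'J_t'=0$,
$$\Delta_tJ_t'-\hat\Delta_{t-1}\hat J_{t-1}'=-D_tJ_t'-P_t\hat\Delta_{t-1}P_t'^\perp\hat J_{t-1}'-P_t^\perp\hat\Delta_{t-1}P_t'^\perp\hat J_{t-1}'.$$
Let $\Gamma$ be supported on far positions, with $\|\Gamma\|=1$. Recall that the columns of $J'_t$ lie in the range of $S'_t$, and those of $P_t'^\perp\hat J_{t-1}'$ lie in the range of $D_t'$. By Lemma 1, the inner products of $\Gamma$ with the three terms on the right are at most, in absolute value,
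$$y_t\|D_t^{1/2}\Gamma J_t'^\top S_t'^{\dagger/2}\|,\qquad y_t\|S_t^{1/2}\Gamma\hat J_{t-1}'^\top D_t'^{\dagger/2}\|,\qquad z_ts_t'.$$
For each of the two norms, (11) and (13) bound the sum of its squares over $t$ by $\operatorname{tr}(\Gamma^\top H\Gamma\Lambda^{-1})\le\varepsilon^2$. Also $\sum_ts_t'^2\le\varepsilon^2$. Summing over $t$ gives
$$\|(\Delta_bJ_b')^{\rm far}\|\le3\varepsilon\sqrt e+\|F'^{\,\rm far}\|,\qquad F':=\sum_{a<t<b}(\hat\Delta_t\hat J_t'-\Delta_tJ_t').$$

Equality of the labels gives $(\Delta_bY)^{\rm near}=O^*(\xi^2)$ and $J_b'=Y+J_b'^{\,\rm far}+O^*(\xi^2)$. By (14),
$$\|(\Delta_bJ_b')^{\rm near}\|\le2\varepsilon\|\Delta_b\|+O^*(\xi^2).$$
The same two bounds hold for $\Delta_bJ_b$, with $F$ defined from the unprimed frames. Since $P_b^\perp\Delta_bP_b'^\perp=0$,
$$\|\Delta_b\|\le\|\Delta_bP_b\|+\|\Delta_bP_b'\|\le2\|\Delta_bJ_b\|+2\|\Delta_bJ_b'\|.$$
As $12\varepsilon/(1-8\varepsilon)=1/10$, we conclude that
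$$\|\Delta_b\|\le\tfrac1{10}\sqrt e+3\|F^{\rm far}\|+3\|F'^{\,\rm far}\|+O^*(\xi^2).\tag{18}$$

We use (18) twice. First, $F$ and $F'$ are $O^*(\xi)$. Let $\zeta=\max_t\|\Delta_t\|$, so that $\|\hat\Delta_t\|^2\ge\|\Delta_t\|^2-O^*(\xi)\zeta$. Summing (17) over the whole window, and over its final segments, gives
$$\max(e/2,\zeta^2)\le2\|\Delta_b\|^2+O^*(\xi)\zeta\le e/25+O^*(\xi)\zeta+O^*(\xi^2).$$
Hence $\zeta\le\kappa^{C_3}\xi$, with $C_3$ independent of $C_1$.

Now $P_t^\perp P_t'=-P_t^\perp\Delta_tS_t'^\dagger$ shows that $P_t-P_t'=O^*(\xi)$. The frames are products of contractions, so $J_t-J_t'=O^*(\xi)$ as well. By (10), both $F$ and $F'$ equal
$$\sum_{a<t<b}(K_tJ_t-K_t'J_t')+O^*(\xi^2).$$
Inserting (15) into (18) gives $\|\Delta_b\|^2\le e/50+C\xi^2d\log\kappa$. Define
$$\Phi_t=w_t\|\hat\Delta_t\|^2-\tfrac14\sum_{a<r\le t}e_r.$$
By (17) at $t=b$, on $\mathsf E$ we have
$$\Phi_{b-1}\le2\|\Delta_b\|^2-e/4\le C\xi^2d\log\kappa.\tag{19}$$

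*Step 5: staying close is improbable.* Let $\mathsf G_t$ be the event that $\sum_{a<r\le t}(s_r^2+s_r'^2)\le2\varepsilon^2$ and that, for all $a<r\le t$,
$$2/3\le\lambda_r/\lambda_r'\le3/2,\qquad\|\Delta_r\|\le\kappa^{C_3}\xi,\qquad\|\nu_r\|,\|\nu_r'\|\le\kappa^5.$$
Then $\mathsf E\subseteq\mathsf G_{b-1}$. On $\mathsf G_t$, inequality (17) holds, and (10) gives
$$\|\hat\Delta_t\|^2=\|\Delta_t+K_t-K_t'\|^2+O^*(\xi^3).\tag{20}$$

Condition on everything before $\nu_t,\nu_t'$ are drawn. This determines all requirements of $\mathsf G_t$ except the bounds on these two matrices. Suppose that the determined requirements hold. The matrix $K_t-K_t'$ is a centered Gaussian vector in the space of symmetric matrices, and we write its covariance as $\xi^2\mathsf C$. For symmetric $Z$,
$$\langle Z,\mathsf CZ\rangle=4\|D_t^{1/2}ZS_t^{\dagger/2}\|^2+4\|D_t'^{1/2}ZS_t'^{\dagger/2}\|^2.$$
Since $\delta_t\le\lambda_t$ and $\|P_t^\perp ZP_t\|^2\le\|Z\|^2/2$, and likewise for the second run, $\|\mathsf C\|_2\le4$. Also $\operatorname{tr}\mathsf C\ge2g_t$. Further, $D_t^{1/2}\Delta_t=-D_t^{1/2}S_t'$ and
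$$\|S_t'^{1/2}S_t^{\dagger/2}\|_2^2\le1+\|\Delta_t\|/\lambda_t\le2.$$
With the symmetric estimates, this gives $\langle\Delta_t,\mathsf C\Delta_t\rangle\le8y_t^2$.

Let $\beta=1/128$ and $\alpha=\beta w_t\le1/64$. Use the Gaussian integral, the inequality $\log(1+x)\ge x/2$ on $[0,1]$, and $(I+2\alpha\mathsf C)^{-1}\succeq I-2\alpha\mathsf C$. They give
$$
\begin{aligned}
\mathbb E\exp\Big(-\frac\alpha{\xi^2}\|\Delta_t+K_t-K_t'\|^2\Big)
&=\det(I+2\alpha\mathsf C)^{-1/2}\exp\Big(-\frac\alpha{\xi^2}\langle\Delta_t,(I+2\alpha\mathsf C)^{-1}\Delta_t\rangle\Big)\\
&\le\exp\Big(-\beta g_t-\frac{\beta w_t}{\xi^2}\big(\|\Delta_t\|^2-\tfrac14y_t^2\big)\Big)\\
&\le\exp\Big(-\beta g_t-\frac\beta{\xi^2}\big(w_{t-1}\|\hat\Delta_{t-1}\|^2+\tfrac14e_t\big)\Big),
\end{aligned}
$$
where the last line uses (17). Together with (20), this shows that the expectation of
$$1_{\mathsf G_t}\exp\Big(\beta\sum_{a<r\le t}g_r-\beta\Phi_t/\xi^2\Big)$$
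grows by a factor of at most $\exp(O^*(\xi))$ per step. It equals 1 at $t=a$, so it is at most 2 at $t=b-1$. By (19) and the definition of a bad run,
$$\Pr(\mathsf E)\le2\kappa^{-\beta(\Theta-C)d}.$$
For large $\Theta$, (16) now gives $\Pr(\text{bad})\le\kappa^{-4}$. □

The theorems follow from Lemma 2 by deterministic arguments.

*Proof of Theorem 1* Put $t_0=0$, and let $t_{j+1}$ be the first $b>t_j$ for which $(t_j,b]$ is not calm. Apply (4) at the steps $t_j\le t$, and apply Lemma 2 to the calm windows between them and after the last of them. The values of $\tau_R$ on disjoint groups of columns of $A_t$ sum to at most $\tau_R(A_t)$. Thus
$$L_t\le C\log\kappa\,\Big(\tau_R(A_t)+R^2\sum_{t_j\le t}h_{t_j}\Big).$$
Since $(t_j,t_{j+1}]$ is not calm, either $h_{t_j}\le h_{t_{j+1}}-h_{t_j}$ or $\varepsilon^2h_{t_j}\le Q_{t_{j+1}}-Q_{t_j}$. So the last sum is at most $2h_t+\varepsilon^{-2}Q_t$. □

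*Proof of Theorem 2* Write $\tau=\tau_k(A_t)$. We first show that either $L_t\le2\tau$ or there is $u\le t$ with
$$R^2h_u\le4\phi\tau,\qquad L_t\le L_u+2\tau.\tag{21}$$

If $k<R$, take $u=t$. The $R-k$ smallest positive eigenvalues of $S_t\preceq A_tA_t^\top$ sum to at most $\tau$. So $(R-k)^2\le\tau/h_t$ by the Cauchy–Schwarz inequality.

If $k=R$, let $\Pi$ project onto $R$ leading left singular vectors of $A_t$. If $r\le t$ and $\lambda_r>2\tau$, then
$$\|\Pi P_r^\perp\|_2^2=\|\Pi^\perp P_r\|_2^2\le\tau/\lambda_r\le\tfrac12,$$
so $\operatorname{tr}D_r\le2\operatorname{tr}(\Pi^\perp D_r)$. These steps lose at most $2\tau$ in total. Take $u$ to be the last index up to $t$ with $\lambda_u\le2\tau$, if there is one.

By (21) and Theorem 1 at time $u$, it remains to bound $Q_u$.

*Parts (a) and (b).* If $D_r=0$, then $s_r=0$. Otherwise put $f=\|P_r^\perp P_{r-1}\|^2=\|P_{r-1}^\perp P_r\|^2\ge s_r^2$. Taking traces in (1) gives
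$$\frac1{h_{r-1}}\ge\operatorname{tr}(P_{r-1}S_r^\dagger)+\operatorname{tr}(P_{r-1}D_r^\dagger)\ge\frac1{h_r}-\frac f{\lambda_r}+\frac f{\delta_r}.$$
Hence
$$h_{r-1}s_r^2\le\frac{\delta_r}{1-\delta_r/\lambda_r}\cdot\frac{h_r-h_{r-1}}{h_r}.$$
The first factor is at most $h_r$ under (a), and at most $Rh_r/\gamma$ under (b). Thus $Q_u\le h_u$ and $Q_u\le Rh_u/\gamma$, respectively.

*Part (c).* Put $v_r=\|B_{r+1}-B_r\|_2$. The steps $r=1$ and $r=u$ contribute at most $2h_u$ to $Q_u$. Let $1<r<u$. If $v_{r-1}^2>\lambda_{r-1}$ or $v_r^2>\lambda_r$, then $h_{r-1}s_r^2\le v_{r-1}^2+v_r^2$.

Otherwise, $B_jB_j^\top\preceq X_j$ gives
$$\rho_r\le\sqrt{\delta_{r-1}}+v_{r-1}\le2\sqrt{\lambda_r},\qquad\|S_r^{\dagger/2}B_{r+1}\|_2\le2.$$
The eigenvalues of $S_{r+1}$ dominate those of $P_rX_{r+1}P_r$. So the Woodbury formula gives
$$1/h_r-1/h_{r+1}\ge\|S_r^\dagger B_{r+1}\|^2/5.$$
Also $P_{r-1}^\perp P_r=P_{r-1}^\perp B_rB_r^\top S_r^\dagger$, whence $s_r\le\rho_r(\|S_r^\dagger B_{r+1}\|+v_r/\lambda_r)$. Therefore
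$$h_{r-1}s_r^2\le10\rho_r^2\,\frac{h_{r+1}-h_r}{h_{r+1}}+8v_r^2.$$

Since $\rho_r^2\le4Rh_{r+1}$, we obtain $Q_u\le42Rh_u+9\,\mathrm{Var}_t$. This proves the first bound. For the second, let $q=\max_{1\le r\le t}\|B_r\|_2^2$, and use $\rho_r^2\le h_{r+1}$ whenever $h_{r+1}\ge q$. Then $Q_u\le12h_u+40Rq+9\,\mathrm{Var}_t$. □

*Proof of Theorem 3* Every instance in Sect. 3 satisfies (5) with the same $\kappa$. Apply Theorem 2(a), or the first bound of Theorem 2(c), with $k=\lceil R_n/2\rceil$. Since $\phi\le4$ and $\tau_{R_n}(A^t_{(n)})\le\tau_k(A^t_{(n)})\le\mathrm{OPT}_t^2$, the claims follow from (6), (7) and a union bound. □

## 5 Lower bounds

In both examples, $B_0$ has $R$ columns and all later blocks are single columns. Regarding the columns as slices of size $m\times1\times\dots\times1$, the left inequalities in (6) and (7) transfer the examples to both tensor algorithms.

**Theorem 4** *For every $R\ge1$ and $K\ge2+\log R$, there is a stream $A^\circ$ with $m=2R+1$, $T\le CR^2K$ and $\|A^\circ\|^2\le CRK$ that has the following property. Every $A_T$ with $\|A_T-A^\circ\|\le e^{-CK}$ satisfies condition (a) of Theorem 2 and*
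$$L_T\ge cK\,\tau_1(A_T).$$

**Theorem 5** *Let $R\ge3$, and let $c,C$ depend on $R$. For every sufficiently large $T$, there is a stream $A^\circ$ with $m=R+2$ and $\|A^\circ\|^2\le CT$ that has the following property. Every $A_T$ with $\|A_T-A^\circ\|\le T^{-C}$ satisfies condition (b) of Theorem 2 with $\gamma=c/T$, and*
$$L_T\ge cT,\qquad\tau_3(A_T)\le C.$$

In Theorem 4, Gaussian noise with $\eta=e^{-C'K}$ stays in the stated ball with high probability, and $\log\kappa=O(K)$ for fixed $p$. Thus Theorem 2(a) is sharp up to a constant for all $k\le\lceil R/2\rceil$, and no amount of oversampling removes the logarithm.

In Theorem 5, we may take $\eta=T^{-C'}$, so that $\log\kappa=O(\log T)$. Hence the terms $Q_t$ and $\mathrm{Var}_t$ cannot be omitted, and the power of $1/\gamma$ in Theorem 2(b) cannot be lowered. The order $T$ is the worst possible, because for single columns $\operatorname{tr}D_t\le\tau_R(A_T)$ at every step.

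Let $\mathsf L_t$ be the derivative of rank-$R$ truncation at $X_t$. In an eigenbasis of $X_t$ with eigenvalues $x_i$, it acts entrywise by divided differences [2, Chapter V]. The multiplier of the entries $(i,j)$ and $(j,i)$ is
$$1\ \ (i,j\le R),\qquad\frac{x_i}{x_i-x_j}\ \ (i\le R<j),\qquad0\ \ (i,j>R).\tag{22}$$

**Lemma 3** *For the run on $A^\circ$, let $\Gamma\ge2$ bound $m$, $T+1$, $\|A^\circ\|$, all $(\lambda_t-\delta_t)^{-1}$, and the operator norms of all products $\mathsf L_t\cdots\mathsf L_r$. Then a perturbation of norm at most $\Gamma^{-C}$ changes every eigenvalue of every $X_t$ by at most $\Gamma^{-5}$. It changes $L_T$ and $\sqrt{\tau_k}$ by at most 1.*

*Proof* By the contour integral for the spectral projector, truncation has second derivative at most $\Gamma^{C_4}$ within distance $1/(4\Gamma)$ of $X_t$, with $C_4$ absolute. Let $\varrho$ be the norm of the perturbation and $E_t$ the change in $X_t$. Each $B_tB_t^\top$ changes by at most $3\Gamma\varrho$. Unrolling the linearized recurrence gives
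$$\|E_t\|\le\Gamma^2\Big(3\Gamma\varrho+\Gamma^{C_4}\max_{r<t}\|E_r\|^2\Big),$$
as long as the earlier $E_r$ have norm at most $1/(4\Gamma)$. For large $C$, induction yields $\|E_t\|\le6\Gamma^3\varrho\le\Gamma^{-5}$. The claims follow from Weyl's inequality and the fact that $\sqrt{\tau_k}$ is 1-Lipschitz. □

### 5.1 Necessity of the logarithm

*Proof of Theorem 4* Take an orthonormal basis $f_1,\dots,f_R,w,u_1,\dots,u_R$, and let $B_0=[f_1\cdots f_R]$. Every later column $b_t$ will be orthogonal to the $f_i$ and have squared norm $\alpha=1/(4R)$. It is therefore discarded, and $h_t=1/R$. By (22), $\mathsf L_t$ fixes one diagonal block and annihilates the other. It multiplies the off-diagonal block by $(I-b_tb_t^\top)^{-1}$.

The stream has $R$ rounds. Round $j$ begins with $\lceil K/\alpha\rceil$ copies of $\sqrt\alpha\,w$. It continues with columns in the plane of $w$ and $u_j$, chosen so that the product of their matrices $(I-b_tb_t^\top)^{-1}$ maps $w$ to a multiple of $u_j$.

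At most $\lceil\pi/\alpha\rceil$ such columns are needed. Indeed, a column at angle $\pi/4$ to the current image of $w$ turns that image by $\pi/4-\arctan(1-\alpha)\ge\alpha/2$. Every smaller turn is available by continuity.

The product over a round, or over part of one, has norm $e^{O(K)}$. Over a complete round, its $(w,w)$ entry is zero. So after round $j$, the $w$-coordinate of a vector depends only on its $u_j$-coordinate before that round, which no earlier round has touched. Products over any number of consecutive rounds therefore also have norm $e^{O(K)}$. Lemma 3 applies with $\Gamma=e^{O(K)}$.

For the unperturbed stream, $L_T\ge RK$, $\tau_1\le5R$ and $\delta_t=h_t/4$ for $t\ge1$. After perturbation, $L_T\ge RK/2$, $\tau_1\le12R$ and $\delta_t\le h_t/2$. □

### 5.2 A stable failure

*Proof of Theorem 5* Let $\vartheta^2=c_1/T$, with $c_1$ small. We use a moving orthonormal frame $u_1,\dots,u_{R-1},e_1,e_2,e_3$. The state is always
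$$\sum_j\mu_ju_ju_j^\top+\lambda e_ie_i^\top,\qquad\mu_j\in[4,5],\quad\lambda\in[1,2],$$
for one *stored* vector $e_i$. Initially $\mu_j=4$, $\lambda=1$, and $e_1$ is stored. Let $e$ be an unstored $e_i$, and let $u$ be one of the $u_j$, with eigenvalue $\mu$. There are three moves.

- *Swap to $e$.* Append $(\lambda+\vartheta^2)^{1/2}e$. It replaces the stored vector.
- *Near miss along $e$.* Append $(\lambda-\lambda/g)^{1/2}e$, where $g=(1-\frac1{2\lambda})\cot^2\vartheta$. It is discarded.
- *Tilt of $(u,e)$ by $\psi$*, with $|\psi|\le2\vartheta$. Put $u'=u\cos\psi+e\sin\psi$ and $e'=e\cos\psi-u\sin\psi$. Define $\mu'$ by $\mu(\cos^2\psi/\mu'+2\sin^2\psi)=1$. Then
$$\mu'u'u'^\top+\tfrac12e'e'^\top-\mu uu^\top=bb^\top$$
for some vector $b$. Append $b$. The algorithm discards $\frac12e'e'^\top$, and $(\mu,u,e)$ becomes $(\mu',u',e')$. Here $0\le\mu'-\mu=O(\vartheta^2)$ and $(b^\top u')^2=O(\vartheta^2)$.

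With $e_1$ stored, a *round for $(u,e_1)$* consists of seven moves:

1. tilt $(u,e_2)$ by $\vartheta$;
2. near miss along $e_2$;
3. tilt $(u,e_2)$ by $\vartheta$;
4. swap to $e_3$;
5. tilt $(u,e_2)$ by $-2\vartheta$;
6. swap to $e_1$;
7. swap to $e_2$.

The frame returns to its initial position, and the next round uses the indices of the $e_i$ shifted cyclically. A *cycle* consists of three rounds for each $u_j$. We repeat cycles and stop after $T$ moves.

For small $c_1$, the eigenvalues stay in the stated intervals. Every move loses at least $1/2$ and has $\lambda_t-\delta_t\ge\vartheta^2$. Every appended column is within $O(\vartheta)$ of the initial span of $e_1,e_2,e_3$. Hence $L_T\ge T/2$ and $\tau_3=O(R)$. By Lemma 3, it suffices to bound all products of the $\mathsf L_t$ by a power of $T$.

Express a symmetric perturbation in the moving frame. Let $x$, $z$ and $y$ collect its entries of types $(u_i,u_j)$, $(u_i,e_j)$ and $(e_i,e_j)$, respectively. After a complete round, $y=0$ for every input. Indeed, by (22), the entry $(e_1,e_2)$ vanishes after move 5, and moves 6 and 7 annihilate all other entries of $y$.

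Now suppose that $y=0$ at the start of a round. The only multipliers larger than 2 act on $(e_1,e_2)$ in moves 2 and 7, and on $(e_1,e_3)$ in moves 4 and 6. The entry $(e_1,e_3)$ is untouched by the tilts, so it remains zero.

The two entries $(u,e_1)$ and $(e_2,e_1)$ evolve independently of all others. Starting from $(\zeta,0)$, after move 2 they equal
$$\Big(\zeta\cos\vartheta,\ -\zeta\sin\vartheta\,\frac{\lambda g}{\lambda-1/2}\Big)=\Big(\zeta\cos\vartheta,\ -\zeta\,\frac{\cos^2\vartheta}{\sin\vartheta}\Big).$$
Move 3 makes the first entry zero, and move 4 annihilates the second. Both then remain zero.

All other entries undergo only bounded multipliers and rotations through angles $O(\vartheta)$. The multipliers on $x$ equal 1. So a round acts by
$$x\mapsto x+O(\vartheta^2\|x\|+\vartheta\|z\|),\qquad z\mapsto\mathsf Dz+O(\vartheta\|x\|+\vartheta\|z\|),$$
where $\mathsf D$ is bounded and diagonal, with a zero at $(u,e_1)$. Over a cycle, the product of these diagonal maps vanishes. Thus, for a constant $C_5$ depending on $R$,
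$$\|x_{\rm new}\|\le(1+C_5\vartheta^2)\|x\|+C_5\vartheta\|z\|,\qquad\|z_{\rm new}\|\le C_5\vartheta(\|x\|+\|z\|).$$

For large $T$, the norm $\|x\|+2C_5\vartheta\|z\|$ therefore grows by a factor of at most $1+O(\vartheta^2)$ per cycle, and by a bounded factor in total. Any product of the $\mathsf L_t$ consists of complete cycles that start with $y=0$ and $O(R)$ further moves, each of norm $O(\vartheta^{-2})$. Its norm is at most $T^{O(R)}$, as required. □

## 6 Conclusions and future work

Under Gaussian perturbation of a fixed stream, the incremental SVD, iT-HOSVD and iST-HOSVD are quasi-optimal up to one logarithm and powers of the rank, unless their turnover is large. Small truncations, a fixed relative gap, and slow variation of the slices each control the turnover. For small truncations and comparison at half the rank, the squared error factor of the incremental SVD is of order $\log\kappa$, and this order is attained. For $R\ge3$, near ties allow failures that are stable under inverse polynomial noise.

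The constants in the proofs are large, so the theorems identify growth rates and do not predict the small ratios measured in [18]. The best powers of $R$ remain open, in particular for $k=R$. It would also be useful to know whether rounding errors can play the role of the noise.
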